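# A Short Proof of the Dependency-Graph Reduction for Nonblocking Modular Supervisors

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervisor synthesis becomes cheaper when it can be confined to parts of a model. For control problems with the RCNMS properties, Goorden et al. show that it suffices to synthesize supervisors for the components from which a cycle of the dependency graph can be reached. Together with the requirements, these supervisors are controllable, nonblocking, and maximally permissive for the whole plant. This paper gives a short, self-contained proof. Nonblockingness follows from one induction that restores the omitted components one at a time, and maximal permissiveness follows from one projection. The two results of Goorden et al. on skipping synthesis become special cases. Self-loops need attention: the reduction holds for all RCNMS problems if they count as cycles, and it can fail if they are ignored.

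## 1. Introduction

Supervisory control theory (Ramadge and Wonham, 1987) turns a model of a plant and a model of its requirements into a supervisor that is correct by construction. For plants given as collections of components, this computation is NP-hard (Gohari and Wonham, 2000). It is therefore useful to recognize, from the form of a model, which components can be left out of it.

Goorden et al. (2021), extending Goorden and Fabian (2019), do so for a class of control problems called RCNMS. The components are strongly connected and share no events, and the requirements guard controllable events by conditions on component states. A dependency graph records which components refer to which. Their main result, Theorem 3, confines synthesis to the components that have a path to a cycle in this graph.

Their proof passes through the acyclic case. The acyclic part of the graph is unfolded into a forest by duplicating components. An induction on tree depth, which adapts earlier lemmas on product systems and on enabling guarded events, shows that this part remains strongly connected under its requirements. A further argument then joins it to the supervisors of the other parts. No other proof of the theorem is known to the author.

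This paper makes two contributions. The first is a direct proof without auxiliary lemmas. It starts from the supervised parts and adds the other components in an order that leaves each one unrestricted at the moment it is added. Strong connectedness is then needed only for single components, where it is a hypothesis. The forest, the strong connectedness of composed systems, and the separate acyclic case all disappear.

The second contribution is a correction to the statement. Goorden et al. define cycles so as to exclude self-loops, and under that definition their Theorem 3 is false as printed. Its proof applies their Theorem 2, which forbids self-loops, to the omitted components. The theorem is proven here under precisely this tacit assumption. It is also proven for all RCNMS problems, with no extra assumption, when self-loops count as cycles.

Both ingredients of the proof have precedents. Dropping preconditions and later inserting steps that establish them goes back to Sacerdoti (1974) in automated planning. The closest form is Observation 7 of Helmert (2006), on tasks with an acyclic causal graph and strongly connected variables; see also Williams and Nayak (1997) and the safe abstractions of Haslum (2007). The inductive step below is this refinement idea, applied to a supervised system. The planning results concern the existence of plans and involve neither uncontrollable events nor permissiveness. Proving maximal permissiveness by projecting a competing supervisor is standard in modular and hierarchical control; see de Queiroz and Cury (2000) and Schmidt and Breindl (2011). No result of these works is assumed here.

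Section 2 fixes notation, and Section 3 recalls the model properties and the reduction. Section 4 explains the idea and states the results, and Section 5 concludes. The complete proof is in Appendix A.

## 2. Preliminaries

The notions in this section are standard; see Cassandras and Lafortune (2008). The conventions follow Goorden et al. (2021).

### 2.1. Automata

Automata are finite and deterministic, with a partial transition function, an initial state, and a set of marked states. Each event is either controllable or uncontrollable. The generated and marked languages of $A$ are $\mathcal L(A)$ and $\mathcal L_m(A)$, and $\overline K$ denotes the set of prefixes of a language $K$.

An automaton $A$ is *nonblocking* if each reachable state has a path to a marked state, or equivalently if $\mathcal L(A)=\overline{\mathcal L_m(A)}$. It is *strongly connected* if each state has a path to every state.

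In the synchronous composition $A\parallel B$, an event is executed jointly by all factors that have it in their alphabet. A state is marked if all its coordinates are. The *projection* onto an alphabet erases all other events from a string. Thus a string over the joint alphabet lies in $\mathcal L(A\parallel B)$ exactly when its projections lie in $\mathcal L(A)$ and $\mathcal L(B)$, and likewise for marked languages. The empty composition has one state, which is marked, and no events.

Projections preserve regularity and commute with taking prefixes. Every nonempty regular language is the marked language of a nonblocking automaton.

### 2.2. Supervisory control theory

A *control problem* $(\mathcal P,\mathcal R)$ consists of a finite set $\mathcal P$ of automata, called components, and a finite set $\mathcal R$ of requirements. The plant $P$ is the composition of the components. A requirement has the form $\sigma\ \mathbf{needs}\ C$. Here $\sigma$ is a plant event and $C$ is a predicate built from atoms $Z.q$, meaning that component $Z$ is in state $q$. The automaton $G=\mathcal P\parallel\mathcal R$ arises from $P$ by deleting, for each requirement, the $\sigma$-transitions from states where $C$ is false.

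A *supervisor* is an automaton $S$ over the alphabet of $P$. As in Goorden et al. (2021), it is identified with its closed loop $P\parallel S$, so that $\mathcal L(S)\subseteq\mathcal L(P)$ and $\mathcal L_m(S)\subseteq\mathcal L_m(P)$. It is called *proper* if it is

- *safe*: $\mathcal L(S)\subseteq\mathcal L(G)$;
- *controllable*: if $s\in\mathcal L(S)$, $u$ is uncontrollable, and $su\in\mathcal L(P)$, then $su\in\mathcal L(S)$;
- *nonblocking*.

A proper supervisor $S$ is *maximally permissive* if $\mathcal L(S')\subseteq\mathcal L(S)$ for every proper supervisor $S'$.

## 3. Reducing Control Problems with Dependency Graphs

The three constructions in this section are those of Goorden et al. (2021).

### 3.1. Properties

**Definition 1 (RCNMS).** A control problem satisfies RCNMS (Relaxed Controllable and Nonblocking Modular Supervisors properties) if the following hold.

1. The components have pairwise disjoint alphabets.
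2. Each component is strongly connected and has a marked state.
3. Uncontrollable events have no requirement, and each controllable event has at most one.
4. Each condition is a disjunction of conjunctions of literals $Z.q$ and $\neg Z.q$. A conjunction mentions each component at most once, and $\neg Z.q$ occurs only if $Z$ has at least two states.

Disjunctions are understood to be nonempty, as they also are in Lemma 3 of Goorden et al. (2021). The condition for event $\sigma$ is denoted by $C_\sigma$, with $C_\sigma=\mathbf T$ (true) if $\sigma$ has no requirement.

The problem satisfies CNMS if, in addition, every component mentioned in a condition has only uncontrollable events.

### 3.2. Partial control problems

For $Y\subseteq\mathcal P$, let $P_Y$ be the composition of the components in $Y$, with alphabet $\Sigma_Y$. Let $C^Y_\sigma$ arise from $C_\sigma$ by replacing every literal on a component outside $Y$ by $\mathbf T$.

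The *simplified partial control problem* of $Y$ has plant $P_Y$ and condition $C^Y_\sigma$ for each $\sigma\in\Sigma_Y$. The automaton $P_Y$ restricted by these conditions is denoted by $G_Y$. In particular, $G_{\mathcal P}=G$.

### 3.3. Dependency graph

The *dependency graph* has vertex set $\mathcal P$. It has an edge from $Z$ to $Z'$ if the condition of some event of $Z$ mentions $Z'$. An edge from $Z$ to itself is a *self-loop*. Unless stated otherwise, a *cycle* is a closed directed path through at least two distinct vertices.

For each maximal strongly connected subgraph $\phi$ that contains a cycle, let $V_\phi$ be the set of vertices with a path to $\phi$, including the vertices of $\phi$. Overlapping sets are merged until the remaining ones are pairwise disjoint. The resulting sets are called the *merged sets*. In the notation of Goorden et al. (2021), they are the sets $\bigcup_{V\in W}V$ with $W\in\mathbb W$.

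## 4. Restoring Components One at a Time

### 4.1. Observations from examples

Consider components $P_1,\dots,P_4$. Each has a state *off*, which is initial and marked, and an unmarked state *on*. Controllable events $a_i$ and $b_i$ switch $P_i$ on and off, respectively. The requirements are

$$
\begin{aligned}
a_1&\ \mathbf{needs}\ P_2.\mathit{off}, &\qquad a_2&\ \mathbf{needs}\ P_1.\mathit{off},\\
b_1&\ \mathbf{needs}\ P_3.\mathit{on}, & a_3&\ \mathbf{needs}\ P_4.\mathit{on}.
\end{aligned}
$$

The only merged set is $\{P_1,P_2\}$. In its partial problem, the string $b_1$ leads back to the marked state after $a_1$.

Now $P_3$ is restored. It moves freely, because $P_4$ is still absent, so the string can be repaired to $a_3b_1b_3$. Next $P_4$ is restored. It too moves freely, and the string becomes $a_4a_3b_1b_3b_4$. Each repair involves paths in a single automaton. This is the whole argument for nonblockingness.

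The argument requires that a restored component does not restrict itself. Consider $P_1$ alone, with the single requirement $b_1\ \mathbf{needs}\ P_1.\mathit{off}$. This problem satisfies RCNMS. Its graph has a self-loop but no cycle, so there are no merged sets. Read literally, Theorem 3 of Goorden et al. (2021) then asserts that $\mathcal P\parallel\mathcal R$ is nonblocking, yet it deadlocks in an unmarked state after $a_1$. Section 6 of that paper notes that self-loops can cause blocking, but the theorem does not account for them.

### 4.2. Control problem reduction

The proof uses only two features of the merged sets, so the theorem is stated for any sets that have them. It is proven in Appendix A.

**Theorem 1 (Reduction).** *Let $(\mathcal P,\mathcal R)$ satisfy RCNMS. Let $X_1,\dots,X_k$, with $k\ge 0$, be pairwise disjoint subsets of $\mathcal P$ with union $X$, such that in the dependency graph*

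*(i) no edge enters a set $X_j$ from outside that set, and*

*(ii) every cycle and every self-loop lies within $X$.*

*For each $j$, let $S_j$ be a proper, maximally permissive supervisor for the simplified partial control problem of $X_j$. Then*

$$
H=\mathcal P\parallel\mathcal R\parallel S_1\parallel\dots\parallel S_k
$$

*is a proper, maximally permissive supervisor for $(\mathcal P,\mathcal R)$.*

The main theorem of Goorden et al. (2021) follows under either treatment of self-loops.

**Corollary 1 (Cyclic RCNMS).** *Let $(\mathcal P,\mathcal R)$ satisfy RCNMS. If self-loops count as cycles in Section 3.3, then Theorem 1 applies to the merged sets. If they do not, it applies provided that no vertex outside the merged sets has a self-loop.*

*Proof.* A vertex with an edge into $V_\phi$ has a path to $\phi$ and thus belongs to $V_\phi$. So no edge enters $V_\phi$, or a union of such sets, from outside. This gives (i). Every cycle lies in some $\phi$. Self-loops lie in the merged sets by construction in the first case and by assumption in the second. This gives (ii). ∎

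Their Theorems 1 and 2 are the case $k=0$.

**Corollary 2 (Skipping synthesis).** *Let $(\mathcal P,\mathcal R)$ satisfy RCNMS, and let its dependency graph have neither cycles nor self-loops. Then $\mathcal P\parallel\mathcal R$ is a proper, maximally permissive supervisor. In particular, this holds under CNMS.*

*Proof.* Apply Theorem 1 with $k=0$. Under CNMS, every edge starts at a component with a controllable event and ends at a component without one, which rules out cycles and self-loops. ∎

## 5. Conclusion

For RCNMS problems, with self-loops counted as cycles, the dependency-graph reduction rests on two observations. Restoring an unrestricted, strongly connected component preserves nonblockingness. Projecting a proper supervisor gives a proper supervisor for a partial problem. Together they prove the cyclic, acyclic, and CNMS results at once. The question raised by Goorden et al. (2021), of when synthesis can also be skipped inside a merged set, is not addressed here.

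## Appendix A. Proof of Theorem 1

**Safety and controllability.** Since $G$ is a factor of $H$, the automaton $H$ is a safe supervisor. No factor disables an uncontrollable event that the plant can execute. For $G$ this is Property 3, and for $S_j$ it is controllability with respect to $P_{X_j}$.

**Nonblockingness.** For $X\subseteq Y\subseteq\mathcal P$, put

$$
H_Y=G_Y\parallel S_1\parallel\dots\parallel S_k .
$$

It is shown by induction on $|Y|$ that $H_Y$ is nonblocking. The claim is the case $Y=\mathcal P$.

*Base case: $Y=X$.* By (i), the conditions of events of $X_j$ mention no component of another $X_i$. Hence $H_X$ is the composition of the automata $G_{X_j}\parallel S_j$. As $S_j$ is safe, $G_{X_j}\parallel S_j$ has the same generated and marked languages as $S_j$, so it is nonblocking. These automata have disjoint alphabets. From any reachable state they can therefore be brought to marked states one after another.

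*Inductive step: $Y\ne X$.* By (ii), some $Z\in Y\setminus X$ has no edge into $Y\setminus X$. By (i), it has no edge into $X$ either. Put $Y'=Y\setminus\{Z\}$, and write the states of $H_Y$ as pairs $(h,z)$ of a state of $H_{Y'}$ and a state of $Z$. Two facts hold.

(a) *Events of $Z$ leave $h$ unchanged, and they can lead from $(h,z)$ to any $(h,z')$.*

Indeed, these events belong to no other component and to no $S_j$. Their conditions in $G_Y$ are true, because all their literals have been replaced by $\mathbf T$. Finally, $Z$ is strongly connected.

(b) *For $\sigma\in\Sigma_{Y'}$,*

$$
h\xrightarrow{\sigma}h'\ \text{ in } H_{Y'}
\quad\Longleftrightarrow\quad
(h,z)\xrightarrow{\sigma}(h',z)\ \text{ in } H_Y\ \text{ for some } z .
$$

Indeed, the two sides differ only in using $C^{Y'}_\sigma$ or $C^Y_\sigma$. By Property 4, a conjunction of $C^Y_\sigma$ has at most one literal on $Z$, and some state of $Z$ satisfies that literal. So the conjunction holds for some $z$ exactly when it holds with that literal replaced by $\mathbf T$.

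Let $(h,z)$ be reachable in $H_Y$. By (a) and (b), erasing the events of $Z$ from a path to $(h,z)$ shows that $h$ is reachable in $H_{Y'}$. By the induction hypothesis, $H_{Y'}$ has a path from $h$ to a marked state. Follow this path in $H_Y$, using (a) before each step to move $Z$ to a state provided by (b). At the end, use (a) to move $Z$ to a marked state. This reaches a marked state of $H_Y$.

**Maximal permissiveness.** Let $S'$ be a proper supervisor for $(\mathcal P,\mathcal R)$. Fix $j$, and let $\pi$ be the projection onto $\Sigma_{X_j}$. Choose a nonblocking automaton $A$ over $\Sigma_{X_j}$ that marks the nonempty regular language $\pi(\mathcal L_m(S'))\subseteq\mathcal L_m(P_{X_j})$. Since $S'$ is nonblocking and safe,

$$
\mathcal L(A)=\pi(\mathcal L(S'))\subseteq\pi(\mathcal L(G))\subseteq\mathcal L(G_{X_j}).
$$

The last inclusion holds because erased events do not move the components in $X_j$, and replacing literals by $\mathbf T$ only weakens a condition. So $A$ is a safe, nonblocking supervisor for the partial problem of $X_j$.

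It is also controllable. Let $s\in\mathcal L(S')$, and let $u$ be uncontrollable with $\pi(s)u\in\mathcal L(P_{X_j})$. No component outside $X_j$ has $u$ in its alphabet, so $su\in\mathcal L(P)$. Controllability of $S'$ gives $su\in\mathcal L(S')$, and hence $\pi(s)u\in\mathcal L(A)$.

Thus $A$ is proper, and maximal permissiveness of $S_j$ gives $\pi(\mathcal L(S'))\subseteq\mathcal L(S_j)$. This holds for every $j$, and $\mathcal L(S')\subseteq\mathcal L(G)$. Therefore $\mathcal L(S')\subseteq\mathcal L(H)$. ∎
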